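# Nonlinear Unknown Input Observability from a Single Experiment: The Analytical Solution for Inputs of Any Hölder Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The available rank tests for nonlinear systems with known and unknown inputs can disagree on the same system, because they make different assumptions on the regularity of the inputs. This paper solves the generic observability problem for analytic systems when each input, known or unknown, has its own Hölder exponent in $(0,\infty]$. The data are the known inputs and the outputs of one arbitrarily short experiment. The true inputs are assumed to be rough in their classes, which is a generic property, and the initial point is assumed to lie in an open dense set.

We give an algorithm, based on differentiation and rank computation, that stops in finitely many steps and returns exactly the locally observable functions. When all exponents are finite, it also describes globally the initial points that can reproduce the data for a short time. The finite exponents affect the answer only through the integer parts of their differences. The two existing families of tests are extreme cases.

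For generic input-affine systems with at least one finite exponent and fewer outputs than states, the state is locally observable exactly when the outputs outnumber the unknown inputs that attain the smallest exponent. Hence, with distinct exponents, two outputs suffice for any number of unknown inputs. In planar visual-inertial sensor fusion, the observability properties found by Martinelli hold exactly when the unknown inputs are more than one derivative smoother than the known input.

# 1 Introduction

The state of a dynamic system is observable when it can be recovered from the measured signals. If all the inputs are measured, the rank condition of Hermann and Krener [1] settles the generic local question. For analytic systems, one generic smooth input is as informative as all inputs together [2], so the class of inputs hardly needs to be specified.

The problem with unknown inputs goes back to Basile and Marro [3]. For nonlinear systems, two families of tests are in use.

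- The first treats every input as smooth and differentiates the outputs in time [4, 5].
- The second lets the known inputs switch while the unknown inputs stay smooth, and takes Lie derivatives along the vector fields of the known inputs separately [6, 7]. Martinelli [8, 9] developed it into a general terminating algorithm. See also [10] for the stopping criterion.

The two families produce different matrices [11], and Martinelli [12] has recently distinguished a passive and an active notion of observability. The system $\dot x_1=x_2u+w$, $\dot x_2=0$, $y=x_1$ shows what is at stake. If $u$ jumps and $w$ does not, the jump of $\dot y$ reveals $x_2$. If $w$ may be as irregular as $u$, a change of $x_2$ is absorbed by $w$. The equations alone therefore do not determine what can be reconstructed, and both families have two limitations.

- They do not say how much smoother the unknown inputs must be for a positive answer to hold.
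- They ignore the information carried by the irregularity of the unknown inputs themselves. We will see that this information can make the whole state observable.

This paper makes the regularity of each input part of the model and solves the resulting problem. The novelties are:

1. A terminating algorithm for analytic systems and arbitrary Hölder exponents, with no assumption of canonicity or invertibility (Theorem 3.1).
2. A proof that it is exact for one rough experiment from a generic initial point (Theorem 3.2). The functions it generates are determined among all competing trajectories. Conversely, we construct competing trajectories with the prescribed regularity, globally for finite exponents and locally otherwise.
3. The dependence on the exponents (Theorem 5.1), with the two existing families as extreme cases. For driftless time-invariant systems in canonical form with one known and one unknown input, the $j$-th autobracket term of [9] enters exactly when the gap between the exponents exceeds $j$ (Proposition 5.2).
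4. The generic number of outputs needed by an input-affine system. Only the unknown inputs that attain the smallest exponent count (Theorem 5.2).

Several ideas come from earlier work. That an irregular signal determines the coefficient multiplying it is the principle of true roughness [13, 14]. It has been used to identify linearly parameterized equations [15], and signal injection [16] is its engineering counterpart. Sontag and Wang [17] constructed smooth inputs that are universal for all analytic systems. Our closure condition is related to controlled invariance [18] and bisimulation [19]. Two auxiliary steps adapt Molinari's recursion [20] and the structure algorithm [21, 22]. To our knowledge, the observable functions have not previously been characterized in terms of the exponents.

Chapter 2 states the problem, Chapter 3 gives the solution, and Chapter 4 proves it. Chapter 5 studies the role of the exponents. Chapter 6 treats visual-inertial sensor fusion, and Chapter 7 concludes.

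# 2 System Characterization and the Problem of Observability

## 2.1 Basic equations

We consider

$$
\dot x=F(t,x,v),\qquad y=[h_1(t,x),\dots,h_p(t,x)],\qquad v=(u,w). \tag{2.1}
$$

Here $(t,x)$ belongs to a connected open subset of $\mathbb R\times\mathbb R^n$, the input $u\in\mathbb R^{m_u}$ is known, and $w\in\mathbb R^{m_w}$ is unknown. The maps $F$ and $h$ are real analytic. The system is *input-affine* if

$$
F=g^0(t,x)+\sum_k f^k(t,x)u_k+\sum_j g^j(t,x)w_j .
$$

Each input $v_i$ is given an exponent $\alpha_i\in(0,\infty]$ and must belong to the class $\Lambda^{\alpha_i}$. We set $\Lambda^\infty=C^\infty$. A finite exponent is written $\alpha_i=k_i+\beta_i$, with $k_i$ an integer and $0<\beta_i\le1$. Then $\Lambda^{\alpha_i}$ consists of the functions whose $k_i$-th derivative is $\beta_i$-Hölder. In particular, $\Lambda^1$ is the Lipschitz class.

## 2.2 The extended space and basic algebraic operations

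The *extended space* $P$ has coordinates $t$, $x$ and $v_i^{(l)}$, where $0\le l\le k_i$ if $\alpha_i$ is finite and $l\ge0$ otherwise. It has the product topology. Every function on $P$ is understood to depend on finitely many coordinates. A *box* is a product of open intervals, all but finitely many equal to $\mathbb R$.

We use the following notation.

- The *top coordinates* are $s_i=v_i^{(k_i)}$, for finite $\alpha_i$. All the other coordinates, including $t$, are denoted by $z$.
- The distinct values of the $\beta_i$ are $\gamma_1<\dots<\gamma_q$, with $q=0$ allowed. The coordinate $s_i$ has *level* $j$ if $\beta_i=\gamma_j$.
- $\zeta$ lists $x$ and all the coordinates of the inputs with finite exponent. It has $N=n+\sum_{\alpha_i<\infty}(k_i+1)$ components.
- $K$ is the field of quotients of analytic functions on $P$. An element of $K$ is *regular* at a point if it extends analytically to a neighbourhood of that point. Spans and ranks are over $K$ unless a point is specified.
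- $X\lambda$ is the Lie derivative of the function $\lambda$ along the vector field $X$. On covectors we write $\mathcal L_X$.

Let

$$
D=\frac{\partial}{\partial t}+F\cdot\frac{\partial}{\partial x}+\sum v_i^{(l+1)}\frac{\partial}{\partial v_i^{(l)}},
$$

where the sum runs over the input coordinates $v_i^{(l)}$ that are not top coordinates. We define the distributions

$$
V_j=\operatorname{span}\{\partial/\partial s_i:\ s_i\text{ has level}\le j\}\quad(0\le j\le q),\qquad V_{q+1}=V_q+\operatorname{span}\{D\}.
$$

A *trajectory* is the curve $\xi(t)\in P$, $t_0\le t\le t_1$ with $t_0<t_1$, defined by a solution of (2.1) with inputs in their classes. Along it, each $z$ is continuously differentiable with $\dot z=Dz$, and $s_i$ is $\beta_i$-Hölder. Its *record* is the pair $(u(\cdot),y(\cdot))$.

## 2.3 A simple illustrative example

The following system has $n\ge3$ states, $n$ unknown inputs and two outputs:

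$$
\dot x_1=w_1,\qquad \dot x_i=x_{i+1}w_1+w_i\ \ (2\le i<n),\qquad \dot x_n=w_n,\qquad y=[x_1,x_2].
$$

Suppose first that all the exponents are equal. For $i\ge3$, we can replace $x_i$ by $x_i+c_i$ and $w_{i-1}$ by $w_{i-1}-c_iw_1$ without changing the record. Only $x_1$ and $x_2$ are observable.

Suppose now that $\alpha_1$ is smaller than all the other exponents, and that $w_1$ belongs to no better class on any interval. Two trajectories with the same record share $w_1=\dot x_1$ and satisfy

$$
(x_3-\tilde x_3)\,w_1=\tilde w_2-w_2 .
$$

On an interval where $x_3\ne\tilde x_3$, this would put $w_1$ in a better class. Hence $\tilde x_3=x_3$ and $\tilde w_2=w_2$. Repeating the argument determines the whole state and all $n$ unknown inputs.

Some assumption on the true input is needed, since $x_3,\dots,x_n$ are invisible when $w_1\equiv0$.

## 2.4 Rough trajectories and observable functions

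**Definition 2.1 (Roughness).** Let $s^{[j]}$ be the vector of the top coordinates of level $j$. An input is *rough at* $\tau$ if, for each $j$, the limit points of

$$
\frac{s^{[j]}(t'')-s^{[j]}(t')}{(t''-t')^{\gamma_j}},\qquad \tau\le t'<t'',\quad t''\to\tau,
$$

do not all lie in one affine hyperplane. A trajectory is *rough* if its input is rough at $t_0$ and at a dense set of instants.

The condition does not involve the system, and it asks nothing of the inputs with infinite exponent.

**Proposition 2.1.** *The inputs that are rough at $t_0$ and at a dense set of instants form a residual subset of $\prod_i\Lambda^{\alpha_i}[t_0,t_1]$.*

*Proof.* By Baire's theorem, it suffices to show that the condition at one instant $\tau<t_1$ and one level is open and dense. Let the level have $d$ components and exponent $\gamma$. A perturbation with small Hölder seminorm moves $d+1$ affinely independent limit points only slightly, after passing to subsequences. This gives openness.

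Let $e_0=0$ and let $e_1,\dots,e_d$ be the standard basis. Take disjoint intervals of lengths $2\epsilon_k$ that tend to $\tau$ from the right. Let $b$ vanish outside them and be, on the $k$-th interval, the symmetric tent with peak $\epsilon_k^\gamma e_l$, where $l\equiv k \pmod{d+1}$. Then $b$ is $\gamma$-Hölder, and its quotients over the left halves of the intervals are the $e_l$. Along subsequences, the corresponding quotients of a given $s$ tend to vectors $c_l$. So $s+\epsilon b$ has the limit points $c_l+\epsilon e_l$. The determinant of the vectors $c_l-c_0+\epsilon e_l$, $1\le l\le d$, is a monic polynomial in $\epsilon$. This gives density. ◀

Adding polynomials to the inputs preserves roughness. Using also Borel's theorem for the smooth inputs, we see that a rough trajectory starts from every point of $P$.

**Definition 2.2 (Observable function).** A function $\theta\in K$ is *observable at* a point of $P$ if it is analytic on a neighbourhood $B$ of that point with the following property. Whenever two trajectories start in $B$ and have the same record, and the first is rough, $\theta$ has the same value at their initial points. The function is *observable* if it is observable at every point of an open dense set.

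The second trajectory need not be rough. As in the extended state tests [5, 7], the notion is local in the state and in the input coordinates.

# 3 The Analytical Solution

## 3.1 Closed fields and frames

The solution rests on one rule: when the differentials of observable functions satisfy a linear relation on some $V_j$, the coefficients of that relation are observable.

**Definition 3.1.** A subfield $M\subseteq K$ containing $\mathbb R$ and $t$ is *closed* if the following holds for every $j\le q+1$. If $\lambda,\lambda_1,\dots,\lambda_r\in M$, the $d\lambda_a$ are independent on $V_j$, and $d\lambda=\sum_ac_a\,d\lambda_a$ on $V_j$, then every $c_a$ belongs to $M$.

An intersection of closed fields is closed. We denote by $L$ the smallest closed field containing the components of $u$ and $h$, and we set

$$
\mathcal O=\operatorname{span}\{d\lambda:\lambda\in L\},\qquad \bar L=\{\lambda\in K: d\lambda\in\mathcal O\}.
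$$

Let $\Theta\subseteq K$ contain $t$. A *frame* of $\Theta$ consists of the following objects, all obtained by linear algebra.

- *Pivots* $\psi_1,\dots,\psi_\rho\in\Theta$ and integers $0=\rho_0\le\dots\le\rho_q=\rho$. For each $j\le q$, the restrictions of $d\psi_1,\dots,d\psi_{\rho_j}$ to $V_j$ form a basis of the span of the restrictions of $d\Theta$.
- A set $\mathcal X$ of fields $X^j_a\in V_j$, $a\le\rho_j$. They satisfy $X^j_a\psi_a=1$, and $X^j_a\psi_b=0$ for the other $b\le\rho_j$.
- A field $X_0\in D+V_q$ that annihilates all the pivots.
- A set $\mathcal Y$, the union over $j\le q$ of bases of $V_j\cap\ker d\psi_1\cap\dots\cap\ker d\psi_{\rho_j}$.

Each $V_j$ is spanned by some of these fields. If $\mathcal Y$ annihilates $\lambda$, then

$$
d\lambda=\sum_{a\le\rho_j}(X^j_a\lambda)\,d\psi_a\ \text{ on }V_j\ \ (j\le q),\qquad
d\lambda=(X_0\lambda)\,dt+\sum_{a\le\rho}(X^q_a\lambda)\,d\psi_a\ \text{ on }V_{q+1}. \tag{3.1}
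$$

We say that a vector field *preserves* $M$ if it maps $M$ into $M$.

**Lemma 3.1.** *A subfield $M\supseteq\mathbb R(t)$ is closed if and only if each $V_j$ is spanned by vector fields that preserve $M$.*

*Proof.* If $M$ is closed, (3.1) shows that the fields of a frame of $M$ preserve it. Conversely, suppose that a distribution is spanned by fields that preserve $M$. Evaluate a relation $d\lambda=\sum c_a\,d\lambda_a$ on these fields. Cramer's rule gives $c_a\in M$. ◀

## 3.2 The solution

For a finite set $\Theta$ and a given $X_0$, we write

$$
[\Theta]=\operatorname{span}\{dX_0^k\theta:\ \theta\in\Theta,\ k\ge0\}.
$$

As in [9], we assume that ranks over $K$ can be computed. Section 3.3 reduces membership in $[\Theta]$ to finitely many such computations.

**Algorithm 3.1.**

1. Set $\Theta=\{t,u_1,\dots,u_{m_u},h_1,\dots,h_p\}$.
2. Compute a frame of $\Theta$.
3. If $YX_0^k\theta\neq0$ for some $Y\in\mathcal Y$, $\theta\in\Theta$ and $0\le k<2N$, take such a triple with $k$ minimal, add $X_0^k\theta$ to $\Theta$, and go to Step 2.
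4. If $d(XX_0^k\theta)\notin[\Theta]$ for some $X\in\mathcal X$, $\theta\in\Theta$ and $0\le k<2N$, add $XX_0^k\theta$ to $\Theta$, keep the frame, and go to Step 3.
5. Return $\Theta$ and the frame.

Let $\mathcal A$ consist of the returned functions and all their iterated derivatives along $X_0$ and the fields of $\mathcal X$.

**Theorem 3.1.** *Algorithm 3.1 stops after finitely many steps. The returned frame is a frame of $L$, the set $\mathcal A$ is contained in $L$, and $\mathcal O=[\Theta]=\operatorname{span}d\mathcal A$. The field $\bar L$ is closed.*

We call a point of $P$ *admissible* if the returned functions are regular there and, for each $j\le q$, the covectors $d\psi_1,\dots,d\psi_{\rho_j}$ are independent on $V_j$ there. Admissible points form an open dense set. Near each of them, all the functions of $\mathcal A$ are analytic on a common neighbourhood (Lemma 4.2). Two points are *matched* if both are admissible and every function of $\mathcal A$ has the same value at both.

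**Theorem 3.2.** *Consider an analytic system (2.1) with arbitrary exponents in $(0,\infty]$.*

*(i) There is a nonzero analytic function $\delta$ on $P$ with the following property. If $\xi$ is a rough trajectory and $\delta(\xi(t_0))\ne0$, then every trajectory with the same record starts at a point matched with $\xi(t_0)$.*

*(ii) Suppose that all the exponents are finite and that $\xi_0,\tilde\xi_0$ are matched. Then every trajectory from $\xi_0$ has, on a possibly shorter interval, the same record as some trajectory from $\tilde\xi_0$.*

*(iii) For arbitrary exponents, each point of an open dense set has a neighbourhood in which the conclusion of (ii) holds for all matched pairs.*

*(iv) A function $\theta\in K$ is observable if $d\theta\in\mathcal O$. Otherwise it is observable at no point.*

In (i) and (ii), the two initial points need not be close to each other.

## 3.3 Ingredients of the solution: membership in $[\Theta]$

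For $e\ge-1$, let $E_e$ be spanned by $dt$, $d\zeta$ and the $dv_i^{(l)}$ with $\alpha_i=\infty$ and $l\le e$. Choose $e\ge0$ so that $E_e$ contains $d\Theta$, $dX_0\zeta$ and the covector to be tested. Then $\mathcal L_{X_0}E_l\subseteq E_{l+1}$ for $l\ge e-1$. Following [20], set

$$
W_0=\operatorname{span}d\Theta,\qquad W_{l+1}=W_l+\mathcal L_{X_0}(W_l\cap E_{e-1}).
$$

This sequence reaches its limit $W\subseteq E_e$ in at most $\dim E_e$ steps. We claim that $W=[\Theta]\cap E_e$, which provides the test.

Complete a basis of $W\cap E_{e-1}$ to a basis of $W$ with covectors $\omega_a$. The space $W+\operatorname{span}\{\mathcal L_{X_0}^k\omega_a:k\ge1\}$ is invariant under $\mathcal L_{X_0}$, so it equals $[\Theta]$. For each $k\ge1$, the covectors $\mathcal L^k_{X_0}\omega_a$ lie in $E_{e+k}$ and are independent modulo $E_{e+k-1}$. No nonzero combination of them lies in $E_e$, and the claim follows.

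# 4 Proof

Four technical lemmas are used below. They are proved in Section 4.4.

## 4.1 Convergence: proof of Theorem 3.1

Each return to Step 2 increases $\rho_1+\dots+\rho_q$, which is bounded. So the frame is eventually fixed.

The span $E$ of all the coordinate differentials is a module over the ring $K[X_0]$ of differential operators, with $X_0$ acting by Lie derivative. It is generated by $dt$, $d\zeta$ and the $dv_i$. The ring has a Euclidean division, so $E$ is Noetherian. Each addition in Step 4 strictly enlarges the submodule $[\Theta]$. Hence the algorithm stops.

We have $\Theta\subseteq L$ throughout. Indeed, if $\mathcal Y$ annihilates $\lambda\in L$, then (3.1) gives $X_0\lambda\in L$ and $X\lambda\in L$ for $X\in\mathcal X$. In Step 3, this applies successively to $\theta,\dots,X_0^{k-1}\theta$, because $k$ is minimal. In Step 4, it applies to $\theta,\dots,X_0^k\theta$.

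At termination, Lemma 4.1 gives $YX_0^k\theta=0$ and $d(XX_0^k\theta)\in[\Theta]$ for all $k\ge0$. Therefore the field $M=\{\lambda:d\lambda\in[\Theta]\}$ is annihilated by $\mathcal Y$ and preserved by $\mathcal X$ and $X_0$. By Lemma 3.1 it is closed, so $L\subseteq M$.

In particular, $\mathcal Y$ annihilates $L$. The frame is thus a frame of $L$, and $\mathcal A\subseteq L$. We obtain

$$
[\Theta]\subseteq\operatorname{span}d\mathcal A\subseteq\mathcal O\subseteq[\Theta],
$$

and $\bar L=M$. ◀

## 4.2 What the record determines: proof of Theorem 3.2(i)

Let $\delta$ be a nonzero analytic function. A *test pair* is a pair $(\xi,\tilde\xi)$ of trajectories with the same record, where $\xi$ is rough and $\delta(\xi(t_0))\ne0$. Let $S(\delta)$ be the set of $\lambda\in L$ that, for every test pair, are regular at both initial points and have the same value there. Let $S=\bigcup_\delta S(\delta)$.

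Each $S(\delta)$ is a ring, and $S(\delta)\subseteq S(\delta\delta')$. If $0\neq\lambda\in S(\delta)$, then $1/\lambda\in S(\delta\delta')$, where $\delta'$ is the product of a numerator and a denominator of $\lambda$. So $S$ is a field, and it contains $t$, $u$ and $h$.

Take any frame of $S$. Take any $\delta$ such that the pivots belong to $S(\delta)$ and, wherever $\delta\ne0$, the first $\rho_j$ of them have independent differentials on $V_j$ for each $j$. We prove the following statement for $j=0,\dots,q$.

> $(H_j)$ The fields $X_a^j$ map $S(\delta)$ into itself. For every test pair, $d\psi_1,\dots,d\psi_{\rho_j}$ are independent on $V_j$ at $\tilde\xi(t_0)$.

The statement $(H_0)$ is empty. Assume $(H_j)$, and fix a test pair and a finite vector $\Lambda$ of elements of $S(\delta)$.

*Removing the levels up to $j$.* Put $\Psi=(\psi_1,\dots,\psi_{\rho_j})$, and let $r$ list $z$ and the top coordinates of level greater than $j$. By Lemma 4.2(a), $\Lambda=G(\Psi,r)$ near $\xi(t_0)$ and $\Lambda=\tilde G(\Psi,r)$ near $\tilde\xi(t_0)$.

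Restarting the two trajectories at a rough instant close to $t_0$ gives another test pair. So $(H_j)$ allows us to apply Lemma 4.2(b). With $\Psi_0$ the common initial value of $\Psi$, we obtain

$$
G(\Psi,r(t))=\tilde G(\Psi,\tilde r(t))\qquad\text{for all }\Psi\text{ near }\Psi_0\text{ and all }t\ge t_0\text{ near }t_0. \tag{4.1}
$$

In particular, $\partial_\Psi G=\partial_\Psi\tilde G$ at the initial points.

*Reading level $j+1$.* Suppose that $j<q$, and put $\gamma=\gamma_{j+1}$. The components of $r(t)$ and $\tilde r(t)$ are $\gamma$-Hölder. Set $\Psi=\Psi_0$ in (4.1), take the increment from $t'$ to $t''$, and divide by $(t''-t')^\gamma$. Let $t',t''\to t_0$.

The quotients of the top coordinates of level greater than $j+1$ tend to $0$. Those of $z$ and $\tilde z$ tend to $0$ if $\gamma<1$, and to their initial derivatives if $\gamma=1$. These limits do not depend on the sequence.

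Let $J$ and $\tilde J$ be the Jacobians of $G$ and $\tilde G$ with respect to $s^{[j+1]}$ at the initial points. For every limit point $c$ of the quotients of $s^{[j+1]}$, we can pass to a subsequence along which those of $\tilde s^{[j+1]}$ tend to some $\tilde c$. Subtracting two of the resulting identities gives

$$
J(c-c')=\tilde J(\tilde c-\tilde c').
$$

By roughness, the differences $c-c'$ span the whole space. Hence $\operatorname{im}J\subseteq\operatorname{im}\tilde J$. Since $d\Lambda(V_{j+1})=\operatorname{im}\partial_\Psi G+\operatorname{im}J$ at $\xi(t_0)$, and similarly at $\tilde\xi(t_0)$,

$$
d\Lambda(V_{j+1})\big|_{\xi(t_0)}\subseteq d\Lambda(V_{j+1})\big|_{\tilde\xi(t_0)}. \tag{4.2}
$$

Now take $\Lambda=(\psi_1,\dots,\psi_{\rho_{j+1}},\lambda)$ with $\lambda\in S(\delta)$. The left side of (4.2) projects onto $\mathbb R^{\rho_{j+1}}$, so the right side does too. This is the required independence at $\tilde\xi(t_0)$.

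By Lemma 4.2(a), the functions $X_a^{j+1}\lambda$ are then regular at both points. Each side of (4.2) is the graph of the linear form whose coefficients are their values. One graph contains the other, so the values agree. This proves $(H_{j+1})$.

*The time derivative.* For $j=q$ we have $r=z$. We differentiate (4.1) in $t$ at $t_0$, with $\Psi=\Psi_0$. By Lemma 4.2(a), this gives $X_0\lambda\in S(\delta)$ for every $\lambda\in S(\delta)$.

Every element of $S$ lies in some $S(\delta)$ of the kind considered. So the frame preserves $S$, and $S$ is closed by Lemma 3.1. Therefore $S=L$.

Finally, we apply the same argument to the frame returned by the algorithm, choosing $\delta$ so that also $\Theta\subseteq S(\delta)$. We obtain $\mathcal A\subseteq S(\delta)$, and both initial points of every test pair are admissible. ◀

## 4.3 Indistinguishable trajectories: proof of Theorem 3.2(ii)–(iv)

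At an admissible point, the Jacobian of $\psi=(\psi_1,\dots,\psi_\rho)$ with respect to the top coordinates of level at most $j$ has rank $\rho_j$, and its first $\rho_j$ rows are independent. Choose nested column bases for $j=1,\dots,q$. We call the corresponding top coordinates *selected* and denote the others by $\bar s$.

For each $j$, the minor formed by the first $\rho_j$ pivots and the selected coordinates of level at most $j$ is nonzero. In particular, $(\psi,\bar s,z)$ is a local chart. By Lemma 4.2(a), each $\lambda\in\mathcal A$ has the form $G_\lambda(\psi,z)$ in this chart. On $\mathcal A$, the field $X^q_a$ acts as $\partial/\partial\psi_a$, and $X_0$ acts as

$$
T=\sum_z (Dz)\,\frac{\partial}{\partial z}.
$$

**Proof of (ii).** Here $P$ has finite dimension. Take boxes in such charts around $\xi_0$ and $\tilde\xi_0$, with the same range for $\psi$. Consider the relatively closed set

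$$
\mathcal Z=\{(z,\tilde z):\ G_\lambda(\cdot,z)=\tilde G_\lambda(\cdot,\tilde z)\text{ for all }\lambda\in\mathcal A\}.
$$

The functions are analytic and $\mathcal A$ is stable under $\partial/\partial\psi$. So membership in $\mathcal Z$ can be checked at a single value of $\psi$. In particular, the initial pair belongs to $\mathcal Z$.

Consider the equations

$$
\dot z=(Dz)(\psi,\bar s,z),\qquad \dot{\tilde z}=(Dz)(\psi,\tilde{\bar s},\tilde z),
$$

each written in its own chart, with $\psi,\bar s,\tilde{\bar s}$ as parameters. For constant parameters, $G_\lambda(\psi,z(t))-\tilde G_\lambda(\psi,\tilde z(t))$ is analytic in $t$. Its $k$-th derivative is the same expression for $X_0^k\lambda$. It therefore vanishes identically if the solution starts in $\mathcal Z$. Thus $\mathcal Z$ is invariant for piecewise constant parameters and, by uniform approximation, for continuous parameters.

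Take $\psi(t)$ and $\bar s(t)$ from the given trajectory, and keep $\tilde{\bar s}$ constant. The second equation defines a curve $\tilde\xi(t)$ along which $\mathcal A$ has the same values as along $\xi(t)$. By Lemma 4.3, it is the required trajectory. ◀

**Proof of (iii).** Take a box $B$ with coordinates $(z_{\rm o},z_{\rm u},\psi,\bar s)$ as in Lemma 4.4, and two matched points in it. Given a trajectory from $\xi_0$, we define a curve from $\tilde\xi_0$ as follows.

- The coordinates $z_{\rm o}$ and $\psi$ are those of the given trajectory, and $\bar s$ is constant.
- Each chain in $z_{\rm u}$ consists of a smooth function and its derivatives. Borel's theorem provides a function with the required initial values.
- The finitely many remaining components of $z_{\rm u}$ solve the ordinary differential equation $\dot z_{\rm u}=Dz_{\rm u}$.

The curve stays in $B$ for a short time, because $B$ restricts only finitely many coordinates. Since $Dz_{\rm o}$ depends only on $(z_{\rm o},\psi)$, the curve also satisfies $\dot z_{\rm o}=Dz_{\rm o}$. Each original coordinate $z$ is an analytic function of finitely many components of $(z_{\rm o},z_{\rm u})$, so $\dot z=Dz$ by the chain rule. The functions of $\mathcal A$ agree along the two curves, and Lemma 4.3 applies. ◀

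**Proof of (iv).** Every nonempty open set contains a box $B$ as in Lemma 4.4 on which $\theta$ is analytic and $\delta\ne0$. By that lemma and Theorem 3.1, $d\theta\in\mathcal O$ exactly when $\theta$ depends only on $(z_{\rm o},\psi)$ in $B$. Here we use that a minor which vanishes on an open set is zero in $K$.

If $\theta$ depends only on $(z_{\rm o},\psi)$, part (i) shows that it is observable on $B$. Otherwise, it separates two matched points of $B$. Take a rough trajectory from the first and apply (iii). The open set then fails the property in Definition 2.2. Since the open set was arbitrary, both statements follow. ◀

## 4.4 Intermediate technical results

The first lemma plays the role of the convergence criteria of [9, 10].

**Lemma 4.1.** *Let $Z\in V_q$ and $\theta\in K$. If $ZX_0^k\theta=0$ for all $k<2N$, then this holds for all $k$. The same is true of the condition $d(ZX_0^k\theta)\in[\Theta]$.*

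*Proof.* Put $Z_0=Z$ and $Z_{k+1}=[X_0,Z_k]$. As operators,

$$
ZX_0^k=\sum_{l=0}^k(-1)^l\binom kl X_0^{k-l}Z_l. \tag{4.3}
$$

Both conditions are stable under $X_0$. We may therefore replace the sequence $ZX_0^k\theta$ by $Z_k\theta$.

Each $Z_k$ has components only along $\zeta$. Viewing it as a vector in $K^N$, we have

$$
Z_{k+1}=X_0(Z_k)-AZ_k,\qquad A=\partial(X_0\zeta)/\partial\zeta .
$$

Let $\bar d\lambda$ be the class of $d\lambda$ in $E/[\Theta]$. Let $\hat K$ be the fraction field of the symmetric algebra of $E/[\Theta]$ over $K$. The actions of $X_0$ on $K$ and on $E/[\Theta]$ extend to a derivation of $\hat K$, denoted by a prime. The vectors $\hat Z_k=(Z_k,\bar dZ_k)\in\hat K^{2N}$ satisfy

$$
\hat Z_{k+1}=\hat Z_k'-\begin{pmatrix}A&0\\ \bar dA&A\end{pmatrix}\hat Z_k .
$$

As soon as one $\hat Z_k$ lies in the $\hat K$-span of its predecessors, that span is invariant under the recursion. So every $\hat Z_k$ is a combination of $\hat Z_0,\dots,\hat Z_{2N-1}$. Finally, both

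$$
Z_k\theta=\partial_\zeta\theta\cdot Z_k\qquad\text{and}\qquad \bar d(Z_k\theta)=\bar d(\partial_\zeta\theta)\cdot Z_k+\partial_\zeta\theta\cdot\bar dZ_k
$$

are fixed $\hat K$-linear functions of $\hat Z_k$. ◀

**Lemma 4.2.** *Let $M\supseteq\mathbb R(t)$ be a subfield of $K$ with a frame, and let $j\le q$. Put $\Psi=(\psi_1,\dots,\psi_{\rho_j})$, and let $r$ list $z$ and the top coordinates of level greater than $j$.*

*(a) Suppose that $\Psi$ and $\lambda\in M$ are regular at a point where the components of $d\Psi$ are independent on $V_j$. Near that point, $\lambda=G(\Psi,r)$ with $G$ analytic, and $X^j_a\lambda=\partial G/\partial\psi_a$. If $j=q$, then also $X_0\lambda=\sum_z(Dz)\,\partial G/\partial z$.*

*(b) Let $\xi(t)$ and $\tilde\xi(t)$ be continuous curves that start at two such points, with corresponding functions $G$ and $\tilde G$. Suppose that all the iterated derivatives of $\lambda$ along the $X^j_a$ belong to $M$. Suppose also that $\Psi$, $\lambda$ and all these derivatives agree on the two curves at a dense set of instants near $t_0$. Then $G(\Psi,r(t))=\tilde G(\Psi,\tilde r(t))$ for all $\Psi$ near its initial value and all $t$ near $t_0$.*

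*Proof.* (a) By the inverse function theorem, $\Psi$ can replace $\rho_j$ of the top coordinates of level at most $j$. In the new chart, $V_j$ is spanned by the coordinate fields of $\Psi$ and of the remaining top coordinates of those levels. Evaluating (3.1) on these fields gives the first two statements. If $j=q$, the field $\sum_z(Dz)\partial/\partial z$ of this chart lies in $D+V_q$ and annihilates the pivots. Evaluating (3.1) on it gives the last statement.

(b) At each instant of the dense set, the analytic functions $G(\cdot,r(t))$ and $\tilde G(\cdot,\tilde r(t))$ have the same Taylor series at the common value of $\Psi$. They therefore coincide on a fixed box. Continuity extends this to every $t$ near $t_0$. ◀

Part (a) shows that, near an admissible point, the frame acts on $L$ as finitely many analytic vector fields. This is why $\mathcal A$ is analytic on a common neighbourhood.

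**Lemma 4.3.** *Let $\xi$ be a trajectory and $\tilde\xi$ a continuous curve, both starting at admissible points. Suppose that $\mathcal A$ has the same values along the two curves. Suppose that, along $\tilde\xi$, we have $\dot z=Dz$ and the unselected top coordinates are constant. Then, on a possibly shorter interval, $\tilde\xi$ is a trajectory with the same record as $\xi$.*

*Proof.* The records agree because $u$ and $h$ belong to $\mathcal A$. The equations $\dot z=Dz$ give (2.1) and the smoothness of the inputs with infinite exponent. It remains to check the Hölder exponents of the selected coordinates.

Fix $j<q$ and apply Lemma 4.2(b) to the vector $(\psi_{\rho_j+1},\dots,\psi_\rho)$. We obtain

$$
G(\Psi_0,r(t))=\tilde G(\Psi_0,\tilde r(t)).
$$

The left side is $\gamma_{j+1}$-Hölder. The Jacobian of $\tilde G$ with respect to the selected coordinates of level greater than $j$ is invertible, because it is a Schur complement in the Jacobian of $\psi$ with respect to all the selected coordinates.

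By the implicit function theorem, these coordinates of $\tilde\xi$ are analytic functions of the left side, of $\tilde z$ and of constants. In particular, those of level $j+1$ are $\gamma_{j+1}$-Hölder. ◀

A *chain* is a sequence of coordinates $\sigma,T\sigma,T^2\sigma,\dots$

**Lemma 4.4.** *Every nonempty open subset of $P$ contains a box $B$ of admissible points, in an analytic chart $(z_{\rm o},z_{\rm u},\psi,\bar s)$, with the following properties.*

- *$(z_{\rm o},z_{\rm u})$ is a chart of the space of the variables $z$.*
- *$z_{\rm u}$ consists of original coordinates: finitely many single coordinates and finitely many chains.*
- *The functions of $\mathcal A$ and the functions $Dz_{\rm o}$ depend only on $(z_{\rm o},\psi)$.*
- *Each component of $z_{\rm o}$ is an analytic function of finitely many elements of $\mathcal A$.*

*In particular, two points of $B$ are matched exactly when they have the same $(z_{\rm o},\psi)$.*

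*Proof.* Start with a box in a chart $(\psi,\bar s,z)$ of Section 4.3, on which all the chosen minors are nonzero. The chart consists of finitely many single coordinates and one chain for each smooth input. We *mark* the coordinates $\psi$. In the manner of [21, 22], we then change the chart repeatedly, keeping two properties.

1. Marked coordinates belong to $\mathcal A$, and unmarked coordinates are original ones. Each chain is entirely marked or entirely unmarked.
2. For every single coordinate $\eta$, the function $T\eta$ involves at most the first element of each unmarked chain.

We may always reclassify an initial segment of each unmarked chain as single coordinates. This achieves property 2 at the start and preserves it later.

Suppose that some $\lambda\in\mathcal A$ depends on an unmarked coordinate. We distinguish two cases. In each, we pass to a smaller box on which the relevant partial derivative does not vanish.

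*Case 1: $\lambda$ depends on an unmarked chain.* After reclassifying, $\lambda$ involves only first elements of unmarked chains, and it does depend on one of them, $\sigma$. By property 2, for $k\ge1$,

$$
T^k\lambda=\frac{\partial\lambda}{\partial\sigma}\,T^k\sigma+\text{terms free of }T^l\sigma\text{ for all }l\ge k .
$$

So $\lambda,T\lambda,\dots$ can replace the chain of $\sigma$. Only the first substitution needs the inverse function theorem, since the later ones are affine and triangular. We mark the new chain. Property 2 persists, because the new expression of $\sigma$ involves only first elements of unmarked chains.

*Case 2: $\lambda$ depends on no unmarked chain.* Then it depends on an unmarked single coordinate. We replace that coordinate by $\lambda$ and mark it. Property 2 persists, and it holds for $T\lambda$ by the chain rule.

The pair (number of unmarked chains, number of unmarked single coordinates) decreases lexicographically, so the process stops. The coordinates $\bar s$ are never replaced. Indeed, $\partial/\partial\bar s$ annihilates $\mathcal A$, and so it remains a coordinate field in every chart.

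We end with a chart $(\mu,z_{\rm u},\psi,\bar s)$, where $\mu$ denotes the marked coordinates other than $\psi$. Every function of $\mathcal A$ depends only on $(\mu,\psi)$.

Fix a point of the box, with $\psi=\psi_*$, and define $z_{\rm o}(z)=G_\mu(\psi_*,z)$. Restricting the chart to the slice on which $\psi$ and $\bar s$ are constant shows that $(z_{\rm o},z_{\rm u})$ is a chart for $z$.

Let $\lambda\in\mathcal A$. The derivatives of $G_\lambda(\cdot,z)$ at $\psi_*$ are restrictions of elements of $\mathcal A$ to the slice. They therefore depend only on $z_{\rm o}$. By analyticity, $\lambda$ depends only on $(z_{\rm o},\psi)$, on a box of the new chart that is the same for all $\lambda$.

This applies in particular to $\mu$. Hence the fields $\partial/\partial z_{\rm u}$ and $\partial/\partial\bar s$ are the same in the two charts. After shrinking the box, $z_{\rm o}$ is a function of $(\mu,\psi)$. Finally, $Dz_{\rm o}=Tz_{\rm o}$ is a function of $\mu$, $\psi$ and $T\mu$. These belong to $\mathcal A$, so they depend only on $(z_{\rm o},\psi)$. ◀

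# 5 The Role of the Exponents

We will often use two instances of Definition 3.1. Let $M$ be a closed field and $\lambda\in M$.

- **(R1)** If $\lambda$ involves no top coordinate, then $D\lambda\in M$.
- **(R2)** If the only top coordinate in $\lambda$ is some $s_i\in M$, then $\partial\lambda/\partial s_i\in M$.

## 5.1 Only integer gaps matter

**Theorem 5.1.** *For a given analytic system, the observable functions of $(t,x,v)$ depend only on which exponents are infinite and on the integers $\lfloor\alpha_i-\alpha_l\rfloor$ formed from the finite ones.*

*Proof.* The space $P$ and the distributions $V_j$ depend only on the $k_i$ and on the ordering of the $\beta_i$. Increase all the finite exponents at the same rate. These data change only when $\gamma_q$ passes through $1$. Each input of level $q$ then acquires a new top coordinate $s_i^+$, and these coordinates form the new first level.

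We mark the new objects with $+$, and put $W=\operatorname{span}\{\partial/\partial s_i^+\}$. Then

$$
D^+=D+\sum s_i^+\frac{\partial}{\partial s_i},\qquad V^+_{j+1}=W+V_j\ \ (0\le j<q),\qquad V^+_{q+1}=V_q^++\operatorname{span}\{D^+\}.
$$

*First, $L\subseteq L^+$.* For $X=\sum c_i\,\partial/\partial s_i^+$, we have $[X,X_0^+]\equiv\sum c_i\,\partial/\partial s_i$ modulo $V_q^+$. A bracket of fields that preserve $L^+$ also preserves it. Hence every $W+V_j$, $j\le q+1$, is spanned by fields that preserve $L^+$. Since $W$ annihilates $K$, Cramer's rule shows that $L^+\cap K$ is closed on $P$. It therefore contains $L$.

*Second, $L^+$ gives nothing more on $P$.* Take a frame of $L$ and put

$$
X^+=D^+-\sum_{b\le\rho_{q-1}}(D^+\psi_b)X_b^{q-1},\qquad \chi_a=X^+\psi_a\quad(a>\rho_{q-1}).
$$

By (3.1), $X^+$ maps $L$ into the field $M=L(\chi)$. The covectors

$$
\omega_a=d\psi_a-\sum_{b\le\rho_{q-1}}(X_b^{q-1}\psi_a)\,d\psi_b\qquad(a>\rho_{q-1})
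$$

vanish on $V_{q-1}$ and are independent on $V_q$. Since $\partial\chi_a/\partial s_i^+=\omega_a(\partial/\partial s_i)$, the $d\chi_a$ are independent on $W$.

Thus $W$ has a basis that maps the $\chi_a$ to constants. Moreover, any vector field can be corrected by an element of $W$ so as to annihilate $\chi$, without changing its action on $L$. Correcting $X^+$ and the frame fields of the levels below $q$, we see from Lemma 3.1 that $M$ is closed on $P^+$.

So $L^+\subseteq M$, and $\mathcal O^+$ lies in the span of $\mathcal O$ and the $d\chi_a$. A covector in this span that vanishes on $W$ has no $d\chi$ component. Hence, for $\theta\in K$, we have $d\theta\in\mathcal O^+$ exactly when $d\theta\in\mathcal O$.

A common increase therefore leaves the answer unchanged. Given two vectors of exponents with the same integer parts of differences, increase each until a fixed finite exponent, say $\alpha_1$, equals the same integer in both. Then $k_i=\alpha_1-\lfloor\alpha_1-\alpha_i\rfloor-1$. Also, $\beta_i\ge\beta_l$ exactly when $\lfloor\alpha_i-\alpha_l\rfloor=k_i-k_l$. So the two vectors give the same $P$ and the same $V_j$. ◀

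## 5.2 The existing tests and the cases between them

**Proposition 5.1.** *(a) If all the exponents are infinite, $\mathcal O$ is spanned by $dt$ and the differentials of the $D^ku$ and $D^kh$, $k\ge0$.*

*(b) Let the system be input-affine, with finite exponents for $u$ and infinite exponents for $w$. Then $\mathcal O$ is spanned by $dt$, the differentials of the coordinates of $u$, and the differentials of the iterated derivatives of $h$ along the $f^k$ and*

$$
\Gamma=\frac{\partial}{\partial t}+g^0+\sum_jw_jg^j+\sum_{j,l}w_j^{(l+1)}\frac{\partial}{\partial w_j^{(l)}} .
$$

*Proof.* (a) Here $q=0$, and a field is closed exactly when $D$ preserves it.

(b) By (R1), $L$ contains all the coordinates of $u$. Taking the top coordinates as pivots shows that $D$ and the $\partial/\partial s_i$ preserve $L$. Successive brackets with $D$ give all the $\partial/\partial u_k^{(l)}$ and then the $f^k$. Hence these fields, and also $\Gamma$, preserve $L$. Conversely, the listed functions generate a field preserved by $D$ and the $\partial/\partial s_i$, which is therefore closed. ◀

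Part (a) is the test of [4, 5]. Part (b) is the extended state codistribution underlying [6, 7, 9]. By Theorem 3.2, one experiment with a rough known input attains it.

We now consider the simplified system of [9, Chapter 3]. It is time invariant, with $\dot x=f(x)u+g(x)w$, and it is in canonical form: one of its outputs, denoted by $h$, satisfies $gh\neq0$. As in [9], we set $\hat g=g/(gh)$. The *autobracket* of a field $\phi$ is $[\phi]=[g,\phi]/(gh)$, and $[f]^{(j)}$ is its $j$-th iterate on $f$.

**Proposition 5.2.** *For the simplified system, let $\alpha_u<\alpha_w<\infty$. A function of the state is observable exactly when its differential lies in the smallest codistribution that is invariant under $\mathcal L_f$ and $\mathcal L_{\hat g}$ and contains*

$$
dh_1,\dots,dh_p\qquad\text{and}\qquad d\big([f]^{(j)}h\big),\quad 0\le j<\alpha_w-\alpha_u .
$$

*Proof.* By Theorem 5.1 we may take $\alpha_u=1$. With $J=\lceil\alpha_w-\alpha_u\rceil$, the top coordinates are $u$ and $w^{(J)}$. Write $D=\partial_t+\Gamma+uf$, and put

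$$
c_l=\Gamma^lh\ \ (l\le J),\qquad b_l=fc_l\ \ (l<J),\qquad e=Dc_J .
$$

For $l<J$, the only top coordinate in $Dc_l=c_{l+1}+ub_l$ is $u$. By (R1), (R2) and induction, all the $c_l$, the $b_l$ and $e$ belong to $L$.

The function $c_l$ is affine in $w^{(l-1)}$, and $e$ is affine in $w^{(J)}$, each with coefficient $gh$. So we can use $(t,x,u,c_1,\dots,c_J,e)$ as coordinates. Then $V_q$ is spanned by $\partial_u$ and $\partial_e$. If $q=2$, then $V_1$ is spanned by $\partial_e$. With $f$ and $\hat g$ now acting on $x$ at fixed $c$ and $e$,

$$
X_0=\partial_t+c_1\hat g+\sum_{1\le l<J}c_{l+1}\partial_{c_l}+e\,\partial_{c_J}+u\bar f,\qquad \bar f=f+\sum_{1\le l<J}b_l\,\partial_{c_l}.
$$

The field $L$ is preserved by $\partial_u$, $\partial_e$ and $X_0$, hence by $\bar f=[\partial_u,X_0]$. Starting from $\partial_e$, successive brackets with $X_0-u\bar f$ give $\partial_{c_J},\dots,\partial_{c_1},\hat g$. So these fields preserve $L$, and so does $f$.

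In the original coordinates, $[\Gamma,\phi]=c_1[\phi]$ for every field $\phi$ on the state space. Thus $\operatorname{ad}_\Gamma^lf$ equals $c_1^l[f]^{(l)}$ plus lower autobrackets with coefficients polynomial in $c_1,\dots,c_l$. Identity (4.3), applied to $f$ and $\Gamma$, gives

$$
b_l=(-c_1)^l\,[f]^{(l)}h+R_l ,
$$

where $R_l$ is a polynomial in $c_1,\dots,c_l$ and the functions $\hat g^k[f]^{(i)}h$ with $i<l$. By induction, $[f]^{(l)}h\in L$ for $l<J$.

Let $M$ be generated by $t,u,c_1,\dots,c_J,e$ and the iterated derivatives along $f$ and $\hat g$ of the outputs and of the $[f]^{(l)}h$, $l<J$. We have shown that $M\subseteq L$. Conversely, $M$ contains the $b_l$, so it is preserved by $\partial_u$, $\partial_e$ and $X_0$. It is therefore closed, and $M=L$. The statement follows from Theorem 3.2(iv). ◀

By [9, Theorem 3.1], the terms with $j>2n-1$ add nothing to this codistribution. For the simplified system, any gap larger than $2n-1$ therefore gives the whole codistribution of [9].

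## 5.3 The number of outputs and unknown input reconstruction

**Theorem 5.2.** *Consider an analytic input-affine system whose smallest exponent $\alpha_*$, over known and unknown inputs, is finite. Let $m_*\ge0$ be the number of unknown inputs with exponent $\alpha_*$, and number them first.*

*(a) Let $p>m_*$. There is a nonzero polynomial in the Taylor coefficients of order at most $n$ of the vector fields and outputs, with the following property. If it is nonzero at one point $(t,x)$, then every state component is observable. If, in addition, $g^1,\dots,g^{m_w}$ are independent, then every unknown input is observable.*

*(b) Let $p\le m_*$ and $p<n$. Under the generic condition that the matrix $(g^jh_a)_{a\le p,\,j\le m_*}$ has rank $p$, a function of $(t,x)$ is observable only if its differential lies in $\operatorname{span}\{dt,dh_1,\dots,dh_p\}$.*

*Proof.* By Theorem 5.1, we may lower all the finite exponents by the same amount. We make $\alpha_*$ so small that the set $I$ of inputs with exponent $\alpha_*$ consists of top coordinates of level $1$. Any other top coordinate of level $1$ is then a derivative of positive order of an input.

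(a) If $p\ge n$, we take the Jacobian determinant of $h_1,\dots,h_n$ as the polynomial. So assume that $m_*<p<n$. Let $\tau^i$ be the vector field of the input $v_i$. For a function $\lambda(t,x)\in L$, we have $D\lambda\in L$ and

$$
dD\lambda=\sum_{i\in I}(\tau^i\lambda)\,dv_i\qquad\text{on }V_1 .
$$

Suppose that $\Delta=\det(g^jh_a)_{a,j\le m_*}$ is nonzero, with $\Delta=1$ if $m_*=0$. On $V_1$, the differentials of $Dh_1,\dots,Dh_{m_*}$ and of the known inputs in $I$ form a basis of $\operatorname{span}\{dv_i:i\in I\}$.

The first coefficient of $dD\lambda$ in this basis is $\hat\tau\lambda$, for a field $\hat\tau$ that does not depend on $\lambda$. If $m_*\ge1$, it is the combination of $g^1,\dots,g^{m_*}$ with $\hat\tau h_1=1$ and $\hat\tau h_a=0$ for $2\le a\le m_*$. If $m_*=0$, it is the field of a known input in $I$. Since $L$ is closed, $\hat\tau^kh_p\in L$ for every $k$.

The determinant of the gradients $\partial_x\hat\tau^kh_p$, $0\le k<n$, is a polynomial in the Taylor coefficients of order at most $n$, divided by a power of $\Delta$. It is not identically zero. Indeed, take $g^j=\partial/\partial x_j$ and $h_j=x_j$ for $j\le m_*$, or take the known field equal to $\partial/\partial x_1$ if $m_*=0$. Then $\hat\tau=\partial/\partial x_1$. The output

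$$
h_p=x_1^n+\sum_{i=2}^nx_i\,x_1^{\,i-2}
$$

gives independent gradients at the origin. The required polynomial is $\Delta$ times the numerator.

When it is nonzero, every function of $(t,x)$ belongs to $\bar L$. By (R1), so do the components of $Dx=g^0+\sum f^ku_k+\sum g^jw_j$. If the $g^j$ are independent, solving for $w$ gives $w_j\in\bar L$.

(b) Let $M$ be generated by $t$, $h$, $Dh$ and the coordinates of $u$. Suitable combinations of $\partial/\partial w_1,\dots,\partial/\partial w_{m_*}$ are dual to $Dh_1,\dots,Dh_p$. They lie in $V_1$ and annihilate the other generators. We use them to correct $D$ and each $\partial/\partial s_i$ so as to annihilate $Dh$. The dual fields and the corrected fields preserve $M$, so $M$ is closed and $L\subseteq M$.

Now write the differential of an observable function of $(t,x)$ in terms of these generators. Evaluating on the dual fields shows that it has no $dDh$ component. Evaluating on the coordinate fields of $u$ removes the components along the known inputs. ◀

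With equal finite exponents, $m_*=m_w$, and a generic system with $p<n$ needs more outputs than unknown inputs. With distinct exponents, $m_*\le1$, and two outputs suffice for every $n$ and $m_w$. One output suffices if only known inputs attain the smallest exponent.

# 6 Applications

## 6.1 The system

We consider the planar visual-inertial system of [9, Chapter 7]. A body has polar coordinates $(r,\phi)$, $r>0$, with respect to a landmark, and heading $\theta_R$. We describe its velocity by $\nu=\dot r$ and $\kappa=\dot\phi$. A camera provides $y=\phi-\theta_R$. With body-frame acceleration $(A_x,A_y)$ and angular speed $\omega$,

$$
\dot r=\nu,\qquad \dot\phi=\kappa,\qquad \dot\nu=r\kappa^2+A_\parallel,\qquad \dot\kappa=\frac{A_\perp-2\nu\kappa}{r},\qquad \dot\theta_R=\omega,
$$

where $A_\parallel=A_x\cos y+A_y\sin y$ and $A_\perp=-A_x\sin y+A_y\cos y$.

We keep the numbering of the variants in [9].

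- Variant 2: $u=\omega$ is known and $w=(A_x,A_y)$ is unknown.
- Variant 3: $u=A_x$ is known and $w=(A_y,\omega)$ is unknown.

The known input has exponent $\alpha_u$, and both unknown inputs have exponent $\alpha_w$.

## 6.2 State observability

**Proposition 6.1.** *The observable functions of the state are, locally, exactly the functions of the quantities in the following table. The case $\alpha_u=\infty$ belongs to the first column.*

| | $\alpha_w\le\alpha_u+1$ | $\alpha_w>\alpha_u+1$ |
|---|---|---|
| Variant 2 | $y,\ \kappa$ | $y,\ \kappa,\ \nu/r$ |
| Variant 3 | $y$ | $y,\ \kappa,\ r,\ \nu$ |

*Proof.* Let $\alpha_w>\alpha_u+1$. By Theorem 5.1 we may take $\alpha_u=1$. Then $u$ is a top coordinate, while $w$ and $\dot w$ are not. We apply (R1) and (R2) in $\bar L$.

In Variant 2, we obtain in turn

$$
\kappa=Dy+u,\qquad D\kappa=\frac{A_\perp-2\nu\kappa}{r},\qquad \partial_uD^2\kappa=\frac{A_\parallel}{r},\qquad \partial_uD\frac{A_\parallel}{r}=-\frac{A_\perp}{r},
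$$

and hence $\nu/r$.

In Variant 3, $\partial_uD^2y=-(\sin y)/r$ gives $r$, and then $\nu=Dr$. Next, $c=D\nu-u\cos y=r\kappa^2+A_y\sin y$ belongs to $\bar L$. Finally, $\partial_uDc=-2\kappa\sin y$ gives $\kappa$.

Nothing more is observable. Adding the same constant to $\phi$ and $\theta_R$ preserves the record. In Variant 2, so does a common scaling of $r,\nu,A_x,A_y$.

Now let $\alpha_w\le\alpha_u+1$. The quantities in the first column are determined by the record. Take another initial state with the same values of these quantities, and drive it with the same $u$ and the following unknown inputs:

$$
\text{Variant 2:}\quad \tilde A_\parallel=A_\parallel,\qquad \tilde A_\perp=2\tilde\nu\tilde\kappa+\frac{\tilde r}{r}\,(A_\perp-2\nu\kappa),
$$

$$
\text{Variant 3:}\quad \tilde A_y=A_y,\qquad \tilde\omega=\omega+\tilde\kappa-\kappa .
$$

In both cases the output is unchanged. Both states solve analytic equations driven by $(u,w)$, so they belong to $\Lambda^{\min(\alpha_u,\alpha_w)+1}\subseteq\Lambda^{\alpha_w}$. The new unknown inputs are analytic functions of the two states and $w$, so they belong to $\Lambda^{\alpha_w}$. As the new initial state tends to the original one, so does the new initial point in $P$. Hence no other function of the state is observable. ◀

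The second column reproduces the conclusions of [9], where the unknown inputs are analytic and the known input can be chosen freely. The first column applies, for instance, when all the inertial signals have the same regularity. In Variant 3, the number of independent observable functions of the state then falls from four to one.

# 7 Conclusion

With unknown inputs, observability is a property of the equations together with the regularity of the signals. For analytic systems and arbitrary Hölder exponents, Algorithm 3.1 computes exactly the functions that one rough experiment determines locally at generic points. For finite exponents, it also describes all the initial points that can reproduce the record for a short time.

The answer can differ from the existing tests in both directions. It is smaller than that of [9] in the visual-inertial example, unless the unknown inputs are more than one derivative smoother than the known one. It is larger for generic input-affine systems with distinct finite exponents, where two outputs suffice for any number of unknown inputs.

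The results do not determine what is observable from singular initial points, or when the true input is smoother than its declared class. They give no error rates under measurement noise. When some exponents are infinite, the construction of indistinguishable trajectories is only local.
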